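# Adaptive Greedy Influence Maximization, One Round at a Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The CHANGE agent of Wilder et al. selects peer leaders in a social network over several rounds, allowing for the chance that invitees do not attend. Its main theorem states that, when attendance is independent across nodes, greedy planning obtains at least $\frac{e-1}{2e-1}\approx 0.387$ of the influence of an optimal adaptive policy. The original proof reformulates the problem as adaptive submodular maximization over a partition matroid.

This paper gives a short, self-contained proof in the same model, with the better constant $1/2$. We show that playing one greedy round lowers the best attainable influence, in expectation, by no more than that round gains. Summing over the rounds proves the theorem. Two examples show that $1/2$ is tight for this algorithm and that no constant holds under arbitrarily correlated attendance.

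## KEYWORDS

Influence maximization; adaptive greedy; exchange argument

## 1 INTRODUCTION

This paper presents an elementary analysis of a greedy planner for influence maximization, the problem of choosing a few members of a network from whom information will spread widely. The planner is part of the CHANGE agent of Wilder et al. [13], which has been used to select peer leaders for HIV prevention among homeless youth [12, 13]. Youth are invited to training in small groups, and some do not come. The planner sees who attended before it chooses the next group.

Wilder et al. prove that, under independent attendance, their planner is a $\frac{e-1}{2e-1}$-approximation to the optimal adaptive policy [13, Theorem 4.1]. Three features complicate the analysis. The optimal policy sees different observations from the greedy one. An entire group must be chosen before any member is observed. Finally, a peer leader who is trained earlier has longer to spread information. The original proof handles these features through the theory of adaptive submodularity. We show that they can be handled directly.

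**Overview of contributions:** First, we prove the theorem by one exchange step. Starting from a given history, we replace the optimal policy's next group with the greedy group and keep its later decisions. Both groups are fixed by that history, so ordinary diminishing returns bounds the loss. *The proof uses no adaptive submodularity, no matroid, no $1-1/e$ bound, and no other outside result.*

Second, the same argument raises the constant to $1/2$. The algorithm and assumptions are unchanged.

Third, we give examples showing that $1/2$ is the algorithm's exact worst-case ratio and that the independence assumption cannot simply be dropped. The proof of the guarantee does not use these examples.

## 2 RELATED WORK

Kempe et al. [8] showed that influence spread becomes a coverage function once the randomness of the cascade is fixed, and we use their device in Section 3. For deterministic monotone submodular objectives, greedy selection achieves $1-1/e$ under a cardinality constraint [9] and $1/2$ under a matroid constraint [5]. Step 1 of our proof is the standard charging argument from that work.

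Golovin and Krause introduced adaptive submodularity [7]. For adaptive monotone submodular objectives, they proved that an $\alpha$-approximate greedy policy achieves $\alpha/(1+\alpha)$ over a matroid [6, Theorem 7]. The constant of Wilder et al. is this ratio at $\alpha=1-1/e$. Their proof appears in a supplement, and our account of it relies on the outline in their main text. We know of no other proof of their theorem, and the later clinical trial [12] refers back to it.

Ratios of $1/2$ are known for related stochastic problems, including myopic selection over a matroid [2], online welfare maximization [11], and Tang's locally greedy policy for partition matroids [10]. Tang's short analysis assumes adaptive submodularity and an observation after every selected item, whereas CHANGE commits to a whole group at once.

The closest precedent for our argument is due to Chan and Farias [3]. They prove a ratio of $1/2$ for myopic policies in a class of stochastic depletion problems by comparing optimal values before and after a myopic step. We follow the same plan. Step 2 adapts the idea of simulating a skipped probe, which was used for stochastic matching by Chen et al. [4] and Adamczyk [1]. Our contribution is to combine these ideas into a direct proof for CHANGE, in which building each group greedily costs no additional factor.

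## 3 PROBLEM DESCRIPTION

We use the model of [13].

**Influence:** Information spreads on a finite graph $G=(V,E)$ during steps $t=1,\dots,T$. In each step, that step's seeds become active. Then every active node tries to activate each inactive neighbor, succeeding independently with probability $p$. Active nodes remain active. For $S\subseteq V\times\{1,\dots,T\}$, let $F(S)$ be the expected final number of active nodes when $v$ is seeded at step $t$ for each $(v,t)\in S$.

Toss in advance one coin for every step and every direction of every edge. Let $R(v,t)$ consist of $v$ and the nodes reachable from $v$ by a path whose edges succeed at strictly increasing steps in $\{t,\dots,T\}$. Then
$$F(S)=\mathbb{E}\,\Big|\bigcup_{(v,t)\in S}R(v,t)\Big|.$$
Thus $F(\emptyset)=0$, and $F(X\cup Y)-F(X)$ is the expected number of nodes reached from $Y$ but not from $X$. This gives *diminishing returns*:
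$$0\le F(X'\cup Y)-F(X')\le F(X\cup Y)-F(X)\qquad\text{whenever }X\subseteq X'. \tag{1}$$

**Interventions:** Every node $v$ has a hidden state $x_v$, which is *present* with probability $q_v$ and *absent* otherwise. The probabilities are arbitrary. The states are independent of each other and of the cascade. In round $t$, the planner invites a set of at most $K$ nodes and observes their states. Those who are present become the seeds of step $t$.

A *history* $\psi_t$ lists the invitations and observed states of the first $t$ rounds. We consider only histories that can occur with positive probability. A *policy* $\pi$ maps each history to the next set of invitees. Its value $f(\pi)$ is the expectation of $F$ on the seeds that it collects.

Inviting a node a second time is allowed but never helps. Its state is already known, and a later seeding reaches no one new because $R(v,t')\subseteq R(v,t)$ for $t'\ge t$.

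## 4 GREEDY PLANNING: A DIRECT PROOF OF THE GUARANTEE

### 4.1 The algorithm and its guarantee

Fix a history $\psi_{t-1}$, and let $S$ be the seeds collected so far. Inviting a set $C\subseteq V$ in round $t$ enlarges $S$ to the random set
$$S_C=S\cup\{(v,t): v\in C,\ x_v=\textit{present}\}.$$
The expected gain is $\Delta(C\mid\psi_{t-1})=\mathbb{E}[F(S_C)\mid\psi_{t-1}]-F(S)$. Since $S_{C\cup C'}=S_C\cup S_{C'}$, the function $\Delta(\cdot\mid\psi_{t-1})$ also satisfies (1).

**Algorithm 1** Adaptive greedy [13]

> For each round $t=1,\dots,T$:
> 1. Start with $A_t=\emptyset$.
> 2. Repeat $K$ times: add to $A_t$ a node $v\in V$ maximizing $\Delta(A_t\cup\{v\}\mid\psi_{t-1})-\Delta(A_t\mid\psi_{t-1})$, breaking ties arbitrarily.
> 3. Invite $A_t$ and record who attends, obtaining $\psi_t$.

**THEOREM 4.1.** *Suppose attendance is independent across nodes, as in Section 3. Then the policy $\pi_G$ of Algorithm 1 and an optimal policy $\pi_*$ satisfy*
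$$f(\pi_G)\ \ge\ \tfrac12\, f(\pi_*)\ \ge\ \tfrac{e-1}{2e-1}\,f(\pi_*).$$

### 4.2 Exchanging one round

**PROOF.** Let $\mathrm{OPT}(\psi)$ be the largest expected final influence attainable by continuing from history $\psi$, counting the seeds already collected. We claim that every greedy round satisfies
$$\mathrm{OPT}(\psi_{t-1})-\mathbb{E}[\mathrm{OPT}(\psi_t)\mid\psi_{t-1}]\ \le\ \Delta(A_t\mid\psi_{t-1}). \tag{2}$$
Take expectations in (2) along the greedy run and sum over $t$. The left side telescopes to $f(\pi_*)-f(\pi_G)$, and the right side telescopes to $f(\pi_G)$. So (2) implies the theorem.

To prove (2), condition on $\psi_{t-1}$ throughout and drop it from the notation. Write $A=A_t$. Let $\sigma$ be an optimal continuation from $\psi_{t-1}$, chosen so that it never invites a previously invited node. Let $B$ be its group in round $t$, and let $L$ be the random set of seeds that it collects after round $t$. Thus $\mathrm{OPT}(\psi_{t-1})=\mathbb{E}F(S_B\cup L)$.

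*Step 1: Adding $B$ to $A$ gains at most $\Delta(A)$.* By (1), the gain from adding a node $v$ to $A$ is at most the gain that $v$ offered at each of the $K$ greedy choices. It is therefore at most each of the $K$ chosen gains, which sum to $\Delta(A)$. Adding the nodes of $B$ one at a time and using (1) again gives
$$\Delta(A\cup B)-\Delta(A)\ \le\ |B|\cdot\frac{\Delta(A)}{K}\ \le\ \Delta(A). \tag{3}$$

*Step 2: We can still follow $\sigma$ after inviting $A$.* Condition on the states of all nodes in $A\cup B$. This fixes the greedy history $\psi_t$. It also fixes the rule $\sigma'$ that $\sigma$ follows after round $t$, and running $\sigma'$ is a legal way to continue from $\psi_t$. Since $\sigma'$ never invites a node of $B$, the seeds that it collects depend only on states outside $B$. By independence, those states have the same distribution under our conditioning as they do given $\psi_t$ alone. Hence the conditional expectation of $F(S_A\cup L)$ is the value of running $\sigma'$ after $\psi_t$, which is at most $\mathrm{OPT}(\psi_t)$. Averaging,
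$$\mathbb{E}F(S_A\cup L)\ \le\ \mathbb{E}\,\mathrm{OPT}(\psi_t). \tag{4}$$

*Step 3: Exchange $B$ for $A$.* For every outcome of the states, (1) gives
$$F(S_B\cup L)-F(S_A\cup L)\ \le\ F(S_{A\cup B}\cup L)-F(S_A\cup L)\ \le\ F(S_{A\cup B})-F(S_A).$$
By (4), the left side has expectation at least $\mathrm{OPT}(\psi_{t-1})-\mathbb{E}\,\mathrm{OPT}(\psi_t)$. The right side has expectation $\Delta(A\cup B)-\Delta(A)$, which is at most $\Delta(A)$ by (3). This proves (2). ∎

The theorem also holds if all attendance states are redrawn independently in each round. In that variant, let $\sigma$ be any optimal continuation, and condition in Step 2 on the round-$t$ states of $A\cup B$. The seeds collected by $\sigma'$ depend only on later draws, so (4) still holds. The other steps are unchanged.

## 5 LIMITS OF THE GUARANTEE

### 5.1 Tightness of the constant

**PROPOSITION 5.1.** *For every $K\ge1$ and $\epsilon>0$, there is an instance with independent attendance in which $f(\pi_G)<(\frac12+\epsilon)f(\pi_*)$.*

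**PROOF.** Take $T=2$, $p=1$, and all $q_v=1$. A first-round seed reaches distance two, and a second-round seed reaches distance one. Consider a tree whose root has $m$ children, each with $m$ children of its own, so that it has $N=1+m+m^2$ nodes. Let $G$ be the disjoint union of $K$ such trees and $K$ cliques of size $N+1$.

Greedy spends its first round on the $K$ cliques. Each of its second-round seeds then adds at most $m+2$ nodes. Seeding the roots first and the cliques second reaches all $K(2N+1)$ nodes. The ratio is therefore at most $(N+m+3)/(2N+1)$, which tends to $1/2$ as $m$ grows. ∎

### 5.2 Correlated attendance

Wilder et al. assume independent states and remark that the prior may be arbitrary. Theorem 4.1 covers every independent prior. The remark cannot be extended to arbitrary joint distributions.

**PROPOSITION 5.2.** *If the states may be correlated, then $f(\pi_G)/f(\pi_*)$ can be arbitrarily close to zero.*

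**PROOF.** Take $K=1$, $p=1$, and $T=d+1$. The graph consists of $d$ isolated nodes and $2^d$ disjoint stars, each with $M=2^{d+1}$ nodes. Index the stars by $d$-bit strings. The states of the isolated nodes form a uniformly random string. The center of the star with that index is present, and all other star nodes are absent.

Inviting the isolated nodes and then the indicated center reaches at least $M$ nodes. Greedy instead invites untried centers until one attends, because an untried center has expected gain at least $2^{-d}M=2$ and every other node has gain at most $1$. It finds the present center with probability at most $(d+1)2^{-d}$. It then reaches at most $M+d\le 2M$ nodes, and otherwise it reaches none. The ratio is at most $2(d+1)2^{-d}$, which tends to zero. ∎

## 6 DISCUSSION AND CONCLUSION

This paper shows that, under independent attendance, the worst-case ratio of CHANGE's greedy planner is exactly $1/2$. As in [13], the guarantee concerns planning with a given graph, given probabilities, and exact values of $\Delta$. It does not cover the agent's network sampling or parameter selection.

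Two choices keep the proof short. First, we restart the optimal policy from greedy's own history in every round. We therefore never compare marginal gains under two different sets of observations, which is the task that adaptive submodularity performs. Second, we ask only how much the optimal group adds *on top of* the greedy group. This avoids comparing the greedy group with the best possible one, the step that would introduce a factor of $1-1/e$.
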